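# Linear Bandits with an Unknown Past: Integer versus Fractional Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear bandit with memory, the preference vector is distorted by the matrix $(A_0+\sum_{s\le m}a_{t-s}a_{t-s}^\top)^\gamma$. Existing regret bounds take the initial matrix $A_0$ as given. We ask whether it can be learned, and show that this depends on whether $\gamma$ is an integer. Fix any memory size $m\ge1$. For integer exponents, rotting or rising, regret $\tilde O(\mathrm{poly}(d)\sqrt T)$ is achievable on every action set. For every other exponent, no algorithm guarantees regret $\mathrm{poly}(d)\,T^{1-\varepsilon}$. This holds even when the preference vector is known and $A_0$ is diagonal and arbitrarily close to the identity. For $m=1$, the factor multiplying $\sqrt T$ is $d^{\Theta(|\gamma|)}$ for large integer $|\gamma|$, and exponential in $d$ for fractional $\gamma$. We also obtain bounds polynomial in both $d$ and $m$ for $\gamma=-1$, and for all exponents on the unit ball.

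## 1 Introduction

Clerici, Laforgue and Cesa-Bianchi [1] model satiation and habit formation by letting the last $m$ actions deform a user's preferences. The expected reward at time $t$ is

$$\Big\langle a_t,\Big(A_0+\sum_{s=1}^m a_{t-s}a_{t-s}^\top\Big)^{\gamma}\theta^*\Big\rangle .$$

Negative exponents describe rotting and positive ones describe rising. The matrix $A_0$ describes the user before any recommendation is made. It enters the formula in the same way as past actions, so it can be read as the lasting trace of earlier exposure. A recommender has no reason to know it. Yet the learning problems studied so far concern $\theta^*$, $m$ and $\gamma$.

One might expect $A_0$ to be harmless. It adds at most $d^2$ parameters, the rewards depend smoothly on them, and for $m=0$ it is absorbed into $\theta^*$. We show that a single step of memory changes the picture. The exponents $-1$ and $2$ are learnable at a cost polynomial in $d$, while $-1/2$ and $1.99$ are not. The boundary is set by the arithmetic of $\gamma$, whatever its sign.

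The reason is that $x^\gamma$ is rational exactly when $\gamma$ is an integer. In that case, clearing denominators places all prediction errors in a space of polynomial dimension. Otherwise, the divided differences of $x^\gamma$ are linearly independent. We use this to build instances in which all expected rewards are exactly zero until the memory is filled with one secret action.

**Contributions.**

- We characterize the exponents for which an unknown $A_0$ can be handled with regret polynomial in $d$ (Theorem 1).
- For $m=1$, we determine the degree of this polynomial up to a constant factor, and prove an exponential lower bound for fractional exponents (Theorem 2).
- We prove bounds polynomial in $d$ and $m$ for $\gamma=-1$ on any action set (Theorem 3), and for any $\gamma$ on the unit ball (Theorem 4).

**Related works.** The $T^{3/4}$ regret of [1] was improved to $\sqrt T$ by Ann et al. [2]. Liu and Jia [3] obtain the near-optimal rate $\tilde O(dmR+d\sqrt T)$ for any *known* memory map bounded by $R$. Model selection over a finite list of pairs $(m,\gamma)$ is considered in [1]. To our knowledge, an unknown $A_0$ has not been studied.

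Hiding one good action is a standard route to lower bounds for nonlinear bandits [4, 5]. Our contribution is to show that matrix powers permit this in the presence of memory. The link between rationality and the rank of divided differences is classical in interpolation theory [6].

Our algorithms use known principles: optimism with an eluder-type count [7], rare switching [8] triggered by the squared loss [9], and the fact that a switch only affects $m$ rounds [1, 3]. Theorem 3 adapts the equation-error idea from system identification [10]. Theorem 4 explores and then linearizes, as in [11].

**Notation.** $\mathcal B_d$ is the Euclidean unit ball, $(e_i)$ the standard basis, and $\mathbf 1_Y$ the indicator vector of a set $Y$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $P_\mu$ is the spectral projector for the eigenvalue $\mu$. For $g$ analytic on $(0,\infty)$, let $g[x,\mu]=(g(\mu)-g(x))/(\mu-x)$, extended by continuity. We write $\psi(x,\mu)$ for this divided difference when $g(x)=x^\gamma$. Finally, $\tilde O$ hides logarithmic factors.

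## 2 Model

The learner knows a compact action set $\mathcal A\subset\mathcal B_d$, the memory size $m\ge1$, the exponent $\gamma\in\mathbb R$, the horizon $T\ge2$, and a number $\kappa\in(1,2]$. The unknown *model* is a pair $(\theta^*,A_0)$ with $\theta^*\in\mathcal B_d$ and $I_d\preceq A_0\preceq\kappa I_d$.

A *configuration* $z=(a;b_1,\dots,b_m)\in\mathcal A\times(\mathcal A\cup\{0\})^m$ has expected reward

$$f^*(z)=\Big\langle a,\Big(A_0+\sum_{s=1}^m b_sb_s^\top\Big)^\gamma\theta^*\Big\rangle .$$

At time $t$ the learner plays $a_t\in\mathcal A$ and observes $y_t=f^*(z_t)+\eta_t$. Here $z_t=(a_t;a_{t-1},\dots,a_{t-m})$, with $a_s=0$ for $s\le0$, and $\eta_t$ is conditionally 1-sub-Gaussian. We set $R=1+(m+2)^{\max\{\gamma,0\}}$, so that $|f^*|\le R-1$.

As in [1], the regret is $\mathrm{OPT}-\mathbb E\sum_t y_t$, where $\mathrm{OPT}$ is the expected reward of the best sequence of $T$ actions. We study

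$$\mathfrak R(d,T)=\sup_{\mathcal A}\ \inf_{\text{learner}}\ \sup_{\text{model, noise}}\ \Big(\mathrm{OPT}-\mathbb E\sum_{t=1}^T y_t\Big).$$

Unless stated otherwise, constants may depend on $\gamma$, $m$ and $\kappa$.

**Example 1 (Independent arms).** Let $\mathcal A=\{e_1,\dots,e_d\}$ and $A_0=\mathrm{diag}(\alpha)$. An arm $i$ that appears $j$ times in the window pays $(\alpha_i+j)^\gamma\theta^*_i$. There are only $d(m+1)$ numbers to estimate, whatever $\gamma$ is. The difficulty found below comes from interactions between actions.

## 3 Regret Analysis

We first state the characterization and its quantitative form. We then prove the lower and upper bounds, and turn to long memories and to the unit ball. Proofs not given here are in Appendix A.

**Theorem 1.** *Fix $m\ge1$ and $\kappa\in(1,2]$.*

1. *If $\gamma\in\mathbb Z$, then $\mathfrak R(d,T)=\tilde O\big(d^{2m|\gamma|+3/2}\sqrt T\big)$.*
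2. *If $\gamma\notin\mathbb Z$, then for every integer $k\ge1$ there are $c>0$ and $d_0$ such that*
$$\mathfrak R(d,T)\ge c\min\{T,\ d^{k/2}\sqrt T\}\qquad\text{for all } d\ge d_0,\ T>m. \tag{1}$$
*This holds even if $\theta^*$ is known and $A_0$ is diagonal.*

Taking $T=d^k$ with $k>p/\varepsilon$ shows that (1) rules out every bound of the form $O(d^pT^{1-\varepsilon})$.

**Theorem 2.** *Let $m=1$.*

1. *If $\gamma\in\mathbb Z$ and $|\gamma|\ge4$, then (1) holds with $k=\lceil|\gamma|/3\rceil-1$. Hence the infimum of the $p$ with $\mathfrak R(d,T)=\tilde O(d^p\sqrt T)$ lies between $|\gamma|/6-1/2$ and $2|\gamma|+3/2$.*
2. *If $\gamma\notin\mathbb Z$, $d\ge25$, and $T$ is large enough in terms of $d,\gamma,\kappa$, then*
$$2^{d/12-7}\sqrt T\le\mathfrak R(d,T)\le\tilde O\big(d^{3/2}(C\ln T)^{d/2}\sqrt T\big).$$

### 3.1 Lower Bounds

Fix $k\ge1$ and let $n\ge2k$. A *core* of size $q\ge0$ consists of nodes $x_1,\dots,x_q\in(1,\kappa)$ and weights $v\in\mathbb R^q$ with $\|v\|^2<1/2$. For $k$-subsets $X,Y$ of $\{1,\dots,n\}$, define in dimension $n+q$

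$$a_Y=\Big(\frac{\mathbf 1_Y}{\sqrt{2k}},\,v\Big),\qquad A_X=\mathrm{diag}\big(\mathbf 1+(\kappa-1)\mathbf 1_X,\ x_1,\dots,x_q\big).$$

The actions are the $a_Y$, and $A_0=A_X$ for a secret set $X$. We also put $a_\emptyset=0$.

A *pattern* $\tau=(X,Y_0,\dots,Y_m)$ records the secret, the current action and the window. The sets $Y_1,\dots,Y_m$ may be empty. The pattern is *open* if $Y_1=\dots=Y_m=X$, and *closed* otherwise. Let $\tau^*=(X,X,\dots,X)$.

A *$k$-lock* is a core together with a unit vector $w\in\mathbb R^q$ with the following property. For $\theta^*=(0,w)$ and every $n\ge2k$, all closed patterns have reward zero and $\tau^*$ has nonzero reward.

To build locks, set

$$V_\tau=A_X+\sum_{s=1}^m a_{Y_s}a_{Y_s}^\top,\qquad \sigma_\tau=\sum_{s=1}^m a_{Y_s}.$$

Then $(V_\tau-x_iI)e_{n+i}=v_i\sigma_\tau$. Hence, for every analytic $g$,

$$\langle a_{Y_0},g(V_\tau)e_{n+i}\rangle=v_i\big(g(x_i)+\langle a_{Y_0},g[x_i,V_\tau]\,\sigma_\tau\rangle\big). \tag{2}$$

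In particular, the reward of $\tau$ is

$$\sum_{i=1}^q w_iv_i\,G_\tau(x_i),\qquad\text{where}\quad G_\tau(x)=x^\gamma+\sum_{\mu\in\mathrm{spec}(V_\tau)}\langle a_{Y_0},P_\mu\sigma_\tau\rangle\,\psi(x,\mu). \tag{3}$$

The last sum equals $\langle a_{Y_0},\psi(x,V_\tau)\sigma_\tau\rangle$. So $G_\tau(x)$ is continuous in the weights, and is unchanged when nodes of weight zero are added.

For a given core, $G_\tau$ depends only on the sizes of the inner cells of the Venn diagram of $X,Y_0,\dots,Y_m$. Over all $n$, there are therefore at most $Q=(k+1)^{2^{m+2}}$ such functions.

The next lemma is the only place where the arithmetic of $\gamma$ enters the lower bounds.

**Lemma 1.** *Let $\mu_1,\dots,\mu_p>0$ be distinct. If $\gamma\notin\mathbb Z$ or $|\gamma|>p$, the functions $x^\gamma,\psi(x,\mu_1),\dots,\psi(x,\mu_p)$ are linearly independent on $(1,\kappa)$.*

*Proof.* A relation with coefficients $c_0,\dots,c_p$ reads

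$$x^\gamma\Big(c_0-\sum_j\frac{c_j}{\mu_j-x}\Big)=-\sum_j\frac{c_j\mu_j^\gamma}{\mu_j-x}.$$

Clearing denominators gives $x^\gamma p_1(x)=p_2(x)$ for polynomials of degree at most $p$. By analyticity this holds on $(0,\infty)$. If $p_1\ne0$, comparing orders at $0$ shows that $\gamma$ is an integer with $|\gamma|\le p$. So $p_1=0$, which forces all $c_j$ to vanish. ∎

We would like to choose nodes at which (3) cancels on all closed patterns. The obstacle is that adding nodes changes the functions $G_\tau$, and may destroy the linear relations between them. This can only happen a bounded number of times.

**Proposition 1.** *If $\gamma\notin\mathbb Z$, there is a $k$-lock of size at most $Q^2$ for all $k,m\ge1$.*

*Proof.* We first show that, for any core, $G_{\tau^*}$ lies outside the span of the closed $G_\tau$. For $\mu>\kappa$, let

$$h_Y(\mu)=\langle a_Y,(\mu I-A_X)^{-1}a_Y\rangle .$$

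Then $h_Y<h_X$ whenever $Y\ne X$, and $h_X$ decreases from $+\infty$ to $0$. Let $\mu^*$ solve $h_X(\mu^*)=1/m$.

The vector $(\mu^*I-A_X)^{-1}a_X$ is an eigenvector of $V_{\tau^*}$ with eigenvalue $\mu^*$, and its inner product with $a_X$ is $1/m$. So $\psi(x,\mu^*)$ appears in $G_{\tau^*}$ with coefficient $m\|P_{\mu^*}a_X\|^2>0$.

If $\tau$ is closed, the positive semidefinite matrix

$$(\mu^*I-A_X)^{-1/2}(V_\tau-A_X)(\mu^*I-A_X)^{-1/2}$$

has trace $\sum_{s\ge1} h_{Y_s}(\mu^*)<1$. Thus $V_\tau\prec\mu^*I$, and $\psi(x,\mu^*)$ does not appear in $G_\tau$. Lemma 1 proves the claim.

Call *rank* of a core the dimension $r$ of the span of its closed $G_\tau$. Choose closed patterns $\tau_1,\dots,\tau_r$ giving a basis. By the claim, there are $r+1$ points of $(1,\kappa)$ at which the evaluation matrix of $G_{\tau_1},\dots,G_{\tau_r},G_{\tau^*}$ is invertible. Add these points as nodes of weight $\varepsilon>0$. For small $\varepsilon$, the matrix computed with the new core is still invertible. So the new core has rank at least $r$.

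Suppose its rank equals $r$. Choose a unit vector $w$, supported on the new nodes, for which (3) vanishes at $\tau_1,\dots,\tau_r$ but not at $\tau^*$. Every closed $G_\tau$ of the new core is a combination of $G_{\tau_1},\dots,G_{\tau_r}$, so we have a lock.

Otherwise the rank has increased, and we repeat. We start from the empty core. Since the rank is always less than $Q$, there are at most $Q$ steps, each adding at most $Q$ nodes. ∎

For $m=1$, a finer construction gives smaller locks and also covers large integers.

**Proposition 2.** *Let $m=1$ and $\kappa<3/2$. If $\gamma\notin\mathbb Z$ or $|\gamma|>3k$, there is a $k$-lock of size $4k+1$.*

**Proposition 3.** *Suppose there is a $k$-lock of size $q$, and let $h_0>0$ be the absolute value of the reward of $\tau^*$. If $d\ge q+2k$, $N=\binom{d-q}{k}\ge8(m+1)$ and $T>m$, then*

$$\mathfrak R(d,T)\ge\frac{\min\{h_0T,\sqrt{NT}\}}{16(m+1)^2}.$$

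Neither $q$ nor $h_0$ depends on $d$. Hence Propositions 1 and 3 prove the second part of Theorem 1.

Decreasing $\kappa$ only shrinks the model class, so we may assume $\kappa<3/2$ in Theorem 2. Propositions 2 and 3 then give the lower bound in its first part. For the second, take $k=\lfloor(d-1)/6\rfloor$, so that $N\ge2^k\ge16$.

**Remark 1.** There is no conflict with the continuity of the rewards in $\gamma$. The constant $h_0$ depends on $\gamma$ and $k$, and our proof gives no explicit lower bound on it.

### 3.2 Upper Bounds

Let $\mathcal F$ be a finite set of continuous functions of the configuration, bounded by $R$. We call $\mathcal F$ *$(D,\Lambda)$-linear* if there is a function space $\mathcal P$ of dimension at most $D$ with the following property. For all $f,g\in\mathcal F$, some $p\in\mathcal P$ satisfies

$$|f-g|\le|p|\le\Lambda|f-g|\quad\text{pointwise}.$$

**Proposition 4.** *Let $\mathcal F$ be $(D,\Lambda)$-linear, with $D,\Lambda\ge1$. Suppose that $\|f^*-f^\circ\|_\infty\le\zeta$ for some $f^\circ\in\mathcal F$, and set $\beta=4T\zeta^2+8\ln(2|\mathcal F|T)$. Up to a universal constant, Algorithm 1 has regret at most*

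$$\Lambda\sqrt{(\beta+mR^2)\,D\,T\ln(2\Lambda RT)}.$$

We use the following fact, seen by expanding in eigenbases. Let $U,U'$ be symmetric, with spectra in an interval on which $c\le|h'|\le C$. Then for every matrix $Z$,

$$c\,\|UZ-ZU'\|_F\le\|h(U)Z-Zh(U')\|_F\le C\,\|UZ-ZU'\|_F. \tag{4}$$

By (4), rewards are Lipschitz in $(\theta^*,A_0)$. So the reward functions of all models have a $1/T$-net $\mathcal F$, made of such functions, with $\beta=\tilde O(d^2)$. It remains to find $D$ and $\Lambda$.

**Nonnegative integers.** Each reward function is a polynomial of degree at most $2\gamma+1$ in the $(m+1)d$ coordinates of $z$. So $\Lambda=1$ and $D\le((m+1)d+1)^{2\gamma+1}$. The regret is $\tilde O(d^{\gamma+3/2}\sqrt T)$, with polynomial dependence on $m$.

**Negative integers.** Let $\gamma=-k$ and let $B$ have columns $b_1,\dots,b_m$. Set $M=I_m+B^\top A_0^{-1}B$ and $\Delta=\det M$. Hadamard's inequality gives $1\le\Delta\le2^m$. By Woodbury's identity,

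$$\Delta\cdot(A_0+BB^\top)^{-1}=\Delta A_0^{-1}-A_0^{-1}B\,\mathrm{adj}(M)\,B^\top A_0^{-1}.$$

Both this matrix and $\Delta$ are polynomials of degree at most $2m$ in $B$. For two models, $(\Delta\tilde\Delta)^k(f-\tilde f)$ is therefore a polynomial of degree at most $4mk+1$ in $z$. So $\Lambda=4^{mk}$ and $D=O(d^{4mk+1})$. This completes the proof of Theorem 1.

**Fractional exponents.** The Taylor series of $x^\gamma$ at $m+2$ converges geometrically on $[1,m+2]$. In each element of $\mathcal F$, replace the power by a Taylor polynomial of degree $O(\ln T)$. Then $\zeta=2/T$, $\Lambda=1$ and $D\le d(C\ln T)^{md}$. This completes the proof of Theorem 2.

**Remark 2 (Other memory matrices).** Replace $x^\gamma$ by any function $g$ that is analytic on $(0,\infty)$ and not rational. The relation $g\,p_1=p_2$ in Lemma 1 still forces $p_1=0$. So (1) holds for $g$ with the same proof. This covers exponential satiation and logarithmic growth.

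### 3.3 Long Memories

For negative integers, the bound above is exponential in $m$. When $\gamma=-1$ this can be avoided, at the price of a larger power of $T$. The idea is to keep the window fixed and also measure the rewards of the actions it contains. Together, these measurements satisfy equations that are linear in $(A_0^{-1}\theta^*,A_0^{-1})$.

**Theorem 3.** *Let $\gamma=-1$. On every action set, Algorithm 2 has regret $\tilde O\big((md)^{4/3}T^{2/3}\big)$, with a universal constant.*

### 3.4 The Unit Ball

In a lock, all actions share their last $q$ coordinates, so the learner cannot probe these coordinates separately. When all directions and amplitudes are available, the obstruction disappears.

**Theorem 4.** *Let $\mathcal A=\mathcal B_d$. For every $\gamma\in\mathbb R$, some algorithm has regret $\tilde O\big((md)^{C}\sqrt T\big)$. Both $C$ and the hidden constant depend only on $\gamma$.*

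## 4 Algorithms

The procedures below establish statistical rates, and we make no claim about their running time. Given $\mathcal F$ and $\beta$, define

$$L_t(f)=\sum_{s\le t}(y_s-f(z_s))^2,\qquad \ell_t(f)=L_t(f)-\min_{g\in\mathcal F}L_t(g),\qquad \mathcal C_t=\{f\in\mathcal F:\ell_t(f)\le\beta\}.$$

Let $O_n(f)$ be the best total reward under $f$ over $n$ rounds, starting from an empty memory. Let $\rho(f)=\lim_n O_n(f)/n$, which exists by Appendix A.3.

**Algorithm 1.** Repeat the following phase until time $T$.

1. Choose $f\in\mathcal C_t$ maximizing $\rho(f)$.
2. Play a sequence attaining $O_T(f)$ from its beginning, until $\ell_t(f)>10\beta$.

**Algorithm 2.** Use the net of Section 3.2. Set $\varepsilon=\min\{1,(m^4d^4/T)^{1/3}\}$ and $n=\lceil\beta/\varepsilon^2\rceil$.

1. While two elements of $\mathcal C_t$ differ by more than $2\varepsilon$ at some $z=(b_0;b_1,\dots,b_m)\in\mathcal A^{m+1}$, *test* $z$. That is, for each $i=0,\dots,m$, play the block $b_1,\dots,b_m,b_i$ a total of $n$ times.
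2. Pick any $g\in\mathcal C_t$. For the $T'$ remaining rounds, play a sequence attaining $O_{T'}(g)$.

The algorithm for the unit ball runs Algorithm 1 after an exploration stage, described in Appendix A.5.

## 5 Conclusions and open problems

For every fixed memory size, linear bandits with an unknown initial matrix are polynomially learnable on all action sets exactly when the exponent is an integer. We do not know whether integers $\gamma\le-2$ admit sublinear bounds polynomial in both $d$ and $m$, or whether the power $2/3$ in Theorem 3 can be reduced. The exact power of $d$ in Theorem 2 is also open.

## References

[1] G. Clerici, P. Laforgue, N. Cesa-Bianchi. Linear bandits with memory: from rotting to rising. arXiv:2302.08345, 2023.

[2] H. Ann, H. Choi, T. Hwang, Y. Shin, H. Cheong, M. Oh. Generalized linear bandits with memory. ICML, 2026. arXiv:2608.15848.

[3] J. Liu, H. Jia. Bellman-centric learning: near-optimal regret for linear bandits with memory. arXiv:2610.05659, 2026.

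[4] K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. COLT, 2011.

[5] K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. NeurIPS, 2021.

[6] A. C. Antoulas, B. D. O. Anderson. On the scalar rational interpolation problem. IMA J. Math. Control Inform., 1986.

[7] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[8] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[9] N. Xiong, Z. Wang, Z. Yang. A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468, 2023.

[10] E. C. Levy. Complex-curve fitting. IRE Trans. Automatic Control, 1959.

[11] C. Liu, Y.-X. Wang. Global optimization with parametric function approximation. ICML, 2023.

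[12] R. Bhatia. *Matrix Analysis*. Springer, 1997.

## A Technical Proofs

### A.1 Proof of Proposition 2

**A spanning family.** Consider a window $Y$ with $|Y\cap X|=j\in\{0,\dots,k-1\}$. Put

$$b=\mathbf 1_Y/\sqrt{2k},\qquad V_j=A_X+a_Ya_Y^\top,\qquad E_j=\mathrm{span}(\mathbf 1_{Y\cap X},\mathbf 1_{Y\setminus X}).$$

For the empty core, the eigenvalues of $V_j$ on $E_j$ are the roots of

$$\frac{j}{\mu-\kappa}+\frac{k-j}{\mu-1}=2k.$$

Call this set $\mathcal M_j$. It has one element for $j=0$, and two otherwise. The corresponding unit eigenvectors $\xi_\mu$ form a basis of $E_j$, and $\langle\xi_\mu,b\rangle\ne0$.

Subtracting the equations for two values of $j$ shows that they have no common root. This includes $j=k$, whose only root is $\kappa+1/2$.

For any core, the space $E_j\oplus\mathbb R^q$ contains $a_Y$ and is invariant under $V_j$. Hence every closed $G_\tau$ is a combination of the following $3k$ functions, where $0\le j<k$ and $\mu\in\mathcal M_j$:

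$$x^\gamma,\qquad U_\mu(x)=\langle(\xi_\mu,0),\psi(x,V_j)a_Y\rangle,\qquad W_j(x)=\langle(0,v),\psi(x,V_j)a_Y\rangle. \tag{5}$$

The empty window gives $x^\gamma$. Like the $G_\tau$, these functions do not depend on $n$, are continuous in the weights, and ignore nodes of weight zero.

**Making the family independent.** The $k$ rational functions

$$F_j(x)=1-\sum_{\mu\in\mathcal M_j}\frac{\langle\xi_\mu,b\rangle^2}{\mu-x}$$

have disjoint nonempty sets of poles, so they are linearly independent. Choose $x_1,\dots,x_k\in(1,\kappa)$, away from the poles, such that the matrix $(F_j(x_i))$ is invertible. Give each of these nodes weight $\varepsilon$.

As $\varepsilon\to0$,

$$U_\mu(x)\to\langle\xi_\mu,b\rangle\,\psi(x,\mu),\qquad G_{\tau^*}(x)\to x^\gamma+\tfrac12\psi(x,\kappa+\tfrac12).$$

Applying (2) with $g=\psi(x,\cdot)$ also gives

$$\varepsilon^{-2}W_j(x)\to\sum_{i=1}^kF_j(x_i)\,\psi(x,x_i)+\sum_{i=1}^k\sum_{\mu\in\mathcal M_j}\frac{\langle\xi_\mu,b\rangle^2}{\mu-x_i}\,\psi(x,\mu).$$

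Together with $x^\gamma$, these limits are $3k+1$ functions. Their span contains $x^\gamma$ and $\psi(x,\nu)$ for $3k$ distinct values of $\nu$: the $2k-1$ roots, the $k$ nodes, and $\kappa+1/2$. By Lemma 1 they are independent.

Choose $3k+1$ points of $(1,\kappa)$ at which their evaluation matrix is invertible. Fix $\varepsilon>0$ small enough that the evaluation matrix of (5) and $G_{\tau^*}$ is invertible too. Add these points as nodes, with a positive weight small enough to preserve invertibility.

Some unit vector $w$ supported on the new nodes then annihilates the evaluations of all functions in (5), but not those of $G_{\tau^*}$. By (3), this is a lock of size $4k+1$. ∎

### A.2 Proof of Proposition 3

Take $n=d-q$. Let $h\ge h_0$ be the largest absolute reward of an open pattern. After changing the sign of $w$ if needed, some open pattern pays $h$. By symmetry, this is true for every $X$. Set

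$$\Delta=\min\Big\{h_0,\ \frac{\sqrt{N/T}}{4(m+1)}\Big\},\qquad\theta^*=\frac\Delta h\,(0,w),$$

and let the noise be standard Gaussian.

Consider the policy that repeats $m$ copies of $a_X$ followed by the best action for that window. It earns $\Delta$ at the end of each block and never earns a negative reward. So $\mathrm{OPT}\ge\Delta T/(2(m+1))$.

Fix a learner, and let $N_X$ be its number of plays of $a_X$. Every open round follows such a play, so its total expected reward is at most $\Delta\,\mathbb E_XN_X$.

Let $\mathbb P_0$ be the law of the interaction when all observations are pure noise. Some $X$ has $\mathbb E_0N_X\le T/N$. For this $X$ we have $\mathrm{KL}(\mathbb P_0\|\mathbb P_X)\le\Delta^2T/(2N)$. Pinsker's inequality gives

$$\mathbb E_XN_X\le\frac TN+\frac{T\Delta}2\sqrt{\frac TN}\le\frac{T}{4(m+1)}.$$

The regret is therefore at least $\Delta T/(4(m+1))$. ∎

### A.3 Proof of Proposition 4

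Write $\mathcal E_t(f)=\sum_{s\le t}(f-f^\circ)^2(z_s)$.

**Lemma 2.** *With probability at least $1-1/T$, for all $t\le T$ and $f\in\mathcal F$,*

$$f^\circ\in\mathcal C_t\qquad\text{and}\qquad\tfrac12\mathcal E_t(f)-\beta\le\ell_t(f)\le\tfrac32\mathcal E_t(f)+2\beta.$$

*Proof.* Let $\delta_s=(f-f^\circ)(z_s)$ and $\zeta_s=(f^*-f^\circ)(z_s)$. Then

$$L_t(f)-L_t(f^\circ)=\mathcal E_t(f)-2\sum_{s\le t}(\eta_s+\zeta_s)\delta_s.$$

Apply Ville's inequality to the supermartingales $\exp(\pm\frac14\sum_{s\le t}\eta_s\delta_s-\mathcal E_t(f)/32)$, and take a union bound. This gives $2|\sum\eta_s\delta_s|\le\mathcal E_t(f)/4+8\ln(2|\mathcal F|T)$. We also have $2|\sum\zeta_s\delta_s|\le\mathcal E_t(f)/4+4T\zeta^2$.

Thus $L_t(f)-L_t(f^\circ)$ lies between $\mathcal E_t(f)/2-\beta$ and $3\mathcal E_t(f)/2+\beta$. In particular $0\le\ell_t(f^\circ)\le\beta$, and the claim follows. ∎

**Lemma 3.** *Let $\Phi_1,\dots,\Phi_J$ be positive semidefinite quadratic forms on a space of dimension $D$, and let $K\ge1$. Suppose that vectors $p_1,\dots,p_J$ satisfy*

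$$\Phi_j(p_j)\ge1,\qquad\sum_{i<j}\Phi_i(p_j)\le K,\qquad\sum_{i\le J}\Phi_i(p_j)\le K'.$$

*Then $J\le3KD\ln(1+K')$.*

*Proof.* Pass to the quotient by the kernel of $\Phi=\sum_i\Phi_i$, and set $M_j=\Phi/K'+\sum_{i\le j}\Phi_i$. We have $M_j\succeq M_{j-1}$ and $M_{j-1}(p_j)\le1+K$. Hence

$$\frac{\det M_j}{\det M_{j-1}}\ge\frac{M_j(p_j)}{M_{j-1}(p_j)}\ge1+\frac1{1+K}\ge e^{1/(3K)}.$$

On the other hand, $M_J=(1+K')M_0$. ∎

**Planning.** Changing the initial memory changes the total reward of a sequence by at most $2mR$. So $|O_{n+n'}-O_n-O_{n'}|\le2mR$. By Fekete's lemma, $\rho$ exists and $|O_n-n\rho|\le2mR$.

The first $n$ actions of a sequence attaining $O_T$ earn at least $O_T-O_{T-n}-2mR\ge O_n-4mR$. From an arbitrary memory, they therefore earn at least $n\rho-8mR$.

**One phase.** Work on the event of Lemma 2. Suppose phase $j$ uses $f_j$ and lasts $n_j$ rounds. Just before its last round we have $\ell_t(f_j)\le10\beta$, so $\mathcal E_t(f_j)\le22\beta$. Since $\rho(f_j)\ge\rho(f^\circ)$, Cauchy–Schwarz gives

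$$n_j\rho(f^\circ)-\sum_{t\in\text{phase }j}f^\circ(z_t)\le8mR+2R+\sqrt{22\beta n_j}.$$

**The number of phases.** A completed phase starts with $\mathcal E_t(f_j)\le4\beta$ and ends with $\mathcal E_t(f_j)>5\beta$. Let $p_j\in\mathcal P$ be associated with $f_j-f^\circ$, and set

$$\Phi_i(p)=\beta^{-1}\sum_{t\in\text{phase }i}p(z_t)^2.$$

Lemma 3 applies to the completed phases, with $K=4\Lambda^2$ and $K'=4\Lambda^2R^2T$. So the total number of phases is at most $J=O(\Lambda^2D\ln(2\Lambda RT))$.

Summing over phases bounds the regret by

$$\sqrt{22\beta JT}+O(mRJ)+2\zeta T,$$

where the failure event contributes at most $2R$. The regret is also at most $2RT$. We conclude using $\min\{mJ,T\}\le\sqrt{mJT}$ and $2\zeta T\le\sqrt{\beta T}$. ∎

### A.4 Proof of Theorem 3

For $z=(b_0;b_1,\dots,b_m)$, let $Z$ have columns $b_0,\dots,b_m$. Put $\Pi=\mathrm{diag}(0,1,\dots,1)$ and $S=Z\Pi Z^\top$. For a model $g=(\theta,A)$, the rewards measured by a test of $z$ form the vector $\mathbf g(z)=Z^\top(A+S)^{-1}\theta$.

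Let $M_A=I+Z^\top A^{-1}Z\Pi$. The resolvent identity gives

$$M_A\,\mathbf g(z)=Z^\top A^{-1}\theta,\qquad M_A^{-1}=I-Z^\top(A+S)^{-1}Z\Pi.$$

We have $\|M_A\|\le m+2$. Since $ZZ^\top\preceq A+S$, we also have $\|M_A^{-1}\|\le2$.

Let $f^\circ$ have parameters $(\theta_\circ,A_\circ)$. Subtracting the first identity for $f^\circ$ from the one for $g$ yields

$$M_A\big(\mathbf g(z)-\mathbf f^\circ(z)\big)=Z^\top(A^{-1}\theta-A_\circ^{-1}\theta_\circ)-Z^\top(A^{-1}-A_\circ^{-1})Z\Pi\,\mathbf f^\circ(z).$$

The right-hand side equals $\mathcal L_z(p_g)$, where

$$p_g=(A^{-1}\theta-A_\circ^{-1}\theta_\circ,\ A^{-1}-A_\circ^{-1})\in\mathbb R^{d+d^2}$$

and $\mathcal L_z$ is a linear map that does not depend on $g$. Consequently,

$$\|\mathbf g(z)-\mathbf f^\circ(z)\|\le2\|\mathcal L_z(p_g)\|\le2(m+2)\|\mathbf g(z)-\mathbf f^\circ(z)\|. \tag{6}$$

Work on the event of Lemma 2. When the $j$-th test $z^{(j)}$ is selected, some $g_j\in\mathcal C_t$ differs from $f^\circ$ by more than $\varepsilon$ at $z^{(j)}$. It also satisfies $\mathcal E_t(g_j)\le4\beta$.

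Set $\Phi_j(p)=(4n/\beta)\|\mathcal L_{z^{(j)}}(p)\|^2$. By (6), Lemma 3 applies to the completed tests with $p_j=p_{g_j}$, $K=16(m+2)^2$ and $K'=KT$. So there are $\tilde O(m^2d^2)$ tests. Each lasts $(m+1)^2n=\tilde O(m^2d^2/\varepsilon^2)$ rounds.

After the tests, the chosen model is within $2\varepsilon+1/T$ of $f^*$ on $\mathcal A^{m+1}$. Rewards are bounded by $1$, and the initial memory affects only $m$ rounds. The regret is thus $\tilde O(m^4d^4/\varepsilon^2+\varepsilon T)$. This is the claimed bound when $T\ge m^4d^4$. Otherwise, the trivial bound $2T$ suffices. ∎

### A.5 Proof of Theorem 4

Section 3.2 covers $\gamma\in\{0,1\}$, so assume $\gamma\notin\{0,1\}$. Here $C$ denotes constants depending only on $\gamma$. For a model $(\theta,A)$ and a symmetric matrix $H$, set

$$u=A^\gamma\theta,\qquad \mathcal D(H)=\frac{d}{ds}(A+sH)^\gamma\theta\,\Big|_{s=0}.$$

**Lemma 4.** *Suppose that two models satisfy $\|u-\tilde u\|\le\delta$, and $\|\mathcal D(H)-\tilde{\mathcal D}(H)\|\le\delta\|H\|_F$ for all symmetric $H$. Then*

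$$\|\theta-\tilde\theta\|+\|\theta\|\,\|A-\tilde A\|_F\le Cd^C\delta.$$

*Proof.* If $\delta\ge\|\theta\|$, then $\|\tilde\theta\|\le C\delta$ and the claim is immediate. Otherwise, rescale so that $\|\theta\|=1$, $\delta<1$ and $\|\tilde\theta\|\le C$. Write $\approx$ for equality up to $Cd^C\delta$.

By the Daleckii–Krein formula [12, Section V.3], $\mathcal D(H)=\sum_{\mu,\nu}\psi(\mu,\nu)P_\mu HP_\nu\theta$. Define

$$\mathcal T(x,y,w)=\sum_\nu\langle x,\psi(\nu,A)y\rangle\langle w,P_\nu\theta\rangle,\qquad \mathcal N(x,y,w)=\langle x,\mathcal D(yw^\top+wy^\top)\rangle.$$

Then $\mathcal N(x,y,w)=\mathcal T(x,y,w)+\mathcal T(x,w,y)$, and $\mathcal T$ is symmetric in its first two arguments. Hence

$$2\mathcal T(x,y,w)=\mathcal N(x,y,w)+\mathcal N(y,x,w)-\mathcal N(w,x,y),$$

so $\mathcal T\approx\tilde{\mathcal T}$. Taking $w=u\approx\tilde u$ gives $h(A)\approx\tilde h(\tilde A)$, where

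$$h(\mu)=\sum_\nu\psi(\mu,\nu)\nu^\gamma\|P_\nu\theta\|^2=\langle u,\psi(\mu,A)A^{-\gamma}u\rangle.$$

The second derivative of $x^\gamma$ does not vanish on $[1,2]$, so $|h'|\ge1/C$ there. Since $\tilde h(\tilde A)$ commutes with $\tilde A$, (4) gives $A\tilde A\approx\tilde AA$.

Next, $\mathcal D(I)=\gamma A^{-1}u$, so $A^{-1}u\approx\tilde A^{-1}u$. Multiplying by $\tilde AA\approx A\tilde A$ gives $\tilde Au\approx Au$.

Put $B=A-\frac32I$ and $\tilde B=\tilde A-\frac32I$, both of norm at most $1/2$. In the identity

$$(B^j-\tilde B^j)u=\sum_{i<j}B^i(B-\tilde B)\tilde B^{j-1-i}u,$$

move $B-\tilde B$ to the right, one commutator at a time. This bounds the norm by $Cj^22^{-j}d^C\delta$.

The function $\nu\mapsto\psi(\mu,\nu)\nu^{-\gamma}$ is holomorphic and bounded on $|\nu-3/2|\le1$, uniformly in $\mu\in[1,2]$. Summing its Taylor series gives $h\approx\tilde h$ on $[1,2]$. Therefore $h(A)\approx h(\tilde A)$, and $A\approx\tilde A$ by (4). Finally, $\theta=A^{-\gamma}u\approx\tilde\theta$. ∎

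**Exploration.** Let $r=\lceil\log_2T\rceil$. A *sweep* measures once each configuration $(e_l;\sqrt s\,b,0,\dots,0)$. Here $l\le d$, $b=(e_i+e_j)/2$ with $i\le j\le d$, and $s$ ranges over the multiples of $1/(16r^2)$ in $[0,1/4]$. A sweep takes $\tilde O(md^3)$ rounds.

Fix $l$, $b$ and two models, and let $F(s)$ be the difference of their rewards. The binomial series at $2I$ shows that $F$ is holomorphic and bounded by $C$ on $|s|\le1/2$. Its Taylor polynomial $p$ of degree $r$ is thus within $C/T$ of $F$ on $[0,1/4]$.

On this interval, Markov's inequality for polynomials states that $\|p'\|_\infty\le8r^2\|p\|_\infty$. It follows that $\|p\|_\infty\le2\max_{\text{grid}}|p|$, and so

$$|F'(0)|\le16r^2\big(\max_{\text{grid}}|F|+C/T\big).$$

Every symmetric $H$ is a combination of the matrices $bb^\top$ with coefficients at most $Cd\|H\|_F$. So the rewards on the grid control both hypotheses of Lemma 4.

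After $n$ sweeps, let $(\hat\theta,\hat A)$ be a model minimizing the largest deviation from the empirical means. Apply sub-Gaussian concentration and Lemma 4. With probability at least $1-1/T$, for all $n\le T$,

$$\|\hat\theta-\theta^*\|+\|\theta^*\|\,\|\hat A-A_0\|_F\le K/\sqrt n, \tag{7}$$

for a known $K=\tilde O(d^C)$ with $K\ge1$.

Stop exploring at the first $n$ with $n\|\hat\theta\|\ge2K\sqrt T$. By (7), every earlier $n$ satisfies $n\|\theta^*\|\le3K\sqrt T$. Each round costs at most $2R\|\theta^*\|$, so exploration costs $\tilde O((md)^C\sqrt T)$, whether or not it stops. If it stops, (7) also gives $n\|\theta^*\|\ge K\sqrt T$.

**Linearization.** Write $\hat V=\hat A+\sum_sb_sb_s^\top$. Let $\mathcal P$ be the space of functions

$$z\mapsto\Big\langle a,\ \hat V^\gamma\theta+\frac{d}{d\lambda}(\hat V+\lambda E)^\gamma\hat\theta\,\Big|_{\lambda=0}\Big\rangle,\qquad\theta\in\mathbb R^d,\ E\text{ symmetric}.$$

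It has dimension at most $d+d^2$. By the binomial series at $(m+2)I$, the first two derivatives of $V\mapsto V^\gamma$ are bounded by $Cm^C$ on $I\preceq V\preceq(m+2)I$. Take $\theta=\theta^*$ and $E=A_0-\hat A$. The resulting element of $\mathcal P$ differs from $f^*$ by at most

$$Cm^C\big(\|E\|\,\|\hat\theta-\theta^*\|+\|E\|^2\|\theta^*\|\big)\le\frac{Cm^CK^2}{n\|\theta^*\|}\le\frac{Cm^CK}{\sqrt T}=:\zeta_0.$$

If $\zeta_0>1$, the trivial bound $2RT$ suffices. Otherwise, let $\mathcal F$ be a $1/T$-net of $\{p\in\mathcal P:\|p\|_\infty\le R\}$, with $\ln|\mathcal F|\le(d+d^2)\ln(3RT)$.

Empty the memory by playing $0$ for $m$ rounds, and then run Algorithm 1. Proposition 4, with $\Lambda=1$, $D=d+d^2$ and $\zeta=\zeta_0+1/T$, bounds the remaining regret by $\tilde O((md)^C\sqrt T)$. ∎
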